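# Uniform Calmness over Constraint Sets and Lipschitz Selections in Hilbert Spaces: The Square Dini Threshold for Subsmooth Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calmness over a constraint set says that every approximate solution lies close to an exact one. We ask whether the exact solution can be chosen in a Lipschitz way. Consider closed multifunctions and constraint sets in Hilbert spaces that are subsmooth with a concave modulus $\omega$ satisfying $\int_0^1\omega(t)^2\,dt/t<\infty$. We prove that calmness, uniform over a set of parameters which may be a single point, is equivalent to the existence of a local retraction onto the solution sets that is jointly Lipschitz in the point and the perturbations. Its Lipschitz constants in the point and in the parameter can be taken arbitrarily close to $1$ and to the calmness constant. For every concave modulus with divergent integral, we construct a Lipschitz multifunction on $\ell_2$ with compact convex values and $\omega$-subsmooth graph that has no Lipschitz selection near the origin. The integral condition is therefore the exact threshold when the parameter is allowed to vary.

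**Keywords:** calmness, subsmoothness, Lipschitz selection, Lipschitz retraction, normal cone

**Mathematics Subject Classification** 90C31 49J53 49J52 54C65

## 1. Introduction

Calmness is the stability property behind error bounds, exact penalties and multiplier rules. Let $M:Y\rightrightarrows X$ be a closed multifunction, $A$ a closed subset of $X$ and $\bar x\in M(\bar y)\cap A$. As in (Huang & Wei, 2015), $M$ is calm at $(\bar y,\bar x)$ over $A$ if, for some $\tau>0$,

$$d(x,M(\bar y)\cap A)\le\tau(\|y-\bar y\|+d(x,A))\quad\text{for all }(y,x)\in\operatorname{gph}(M)\text{ near }(\bar y,\bar x).\tag{1}$$

Sensitivity analysis needs this estimate for more than one nominal parameter. Given a set $P\subset Y$ containing $\bar y$, we call $M$ *calm at $(\bar y,\bar x)$ over $A$ uniformly on $P$*, with constant $\tau>0$, if

$$d(x,M(p)\cap A)\le\tau(\|y-p\|+d(x,A))\tag{2}$$

for all $p\in P$ near $\bar y$ and all $(y,x)\in\operatorname{gph}(M)$ near $(\bar y,\bar x)$. For $P=\{\bar y\}$ this is (1). For $P=Y$ and $A=X$ it is the Aubin property.

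The subsmooth sets of (Aussel, Daniilidis & Thibault, 2005) are a natural setting for such estimates. Zheng and Ng obtained dual criteria for the calmness of subsmooth multifunctions (see Zheng & Ng, 2009), and constraint sets were treated in (Huang, He & Wei, 2014; Huang & Wei, 2015). These results show that a solution $u\in M(p)\cap A$ exists near $x$. They do not say whether $u$ can be chosen as a Lipschitz function of $(p,x)$, as it can in the classical implicit function theorem.

The usual tools do not settle this question. The metric projection is locally single-valued and Lipschitz only for prox-regular sets (see Poliquin, Rockafellar & Thibault, 2000). Paraconvexity yields continuous retractions and selections (see Michael, 1959; Repovš & Semenov, 2008). For convex values, Dontchev obtained continuous selections that are calm at the reference point (see Dontchev, 2004). Messerschmidt asked how much more than continuity can be achieved, and obtained pointwise Lipschitz continuity on a dense set (see Messerschmidt, 2019). The Steiner point selects from compact convex sets in a Lipschitz way in finite dimensions, but it has no infinite-dimensional counterpart (see Przesławski & Yost, 1989). Moreover, every reflexive space not isomorphic to a Hilbert space has a closed subspace that is not a Lipschitz retract (see Lindenstrauss, 1964; Lindenstrauss & Tzafriri, 1971). We therefore work in Hilbert spaces.

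We show that the answer is decided by the modulus $\omega$ of subsmoothness, through the square Dini condition

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty .\tag{3}$$

Under (3), estimate (2) is equivalent to the existence of a jointly Lipschitz local retraction, with arbitrarily small loss in the constant (Theorem 3.1). No convexity of the values, compactness or metric regularity is required. If (3) fails, even a Lipschitz multifunction with compact convex values and $\omega$-subsmooth graph may have no local Lipschitz selection (Theorem 3.2). The counterexample uses a varying parameter. For $P=\{\bar y\}$ we prove only the sufficiency of (3).

Three ideas are borrowed. The inner product comparison in Lemma 3.2 comes from (Kirszbraun, 1934). Corrections at successive scales with square summable losses occur in the parametrization of Reifenberg flat sets (see Toro, 1995). Lower bounds for Lipschitz constants on discrete cubes go back to (Enflo, 1969).

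Section 2 collects notation and standard facts. Section 3 contains the two theorems and an application to constraint systems, and Section 4 concludes.

## 2. Preliminaries

Throughout, $X$, $Y$ and $W$ are real Hilbert spaces, identified with their duals, and products carry the Hilbert norm. We write $B_X$ for the closed unit ball and $B(x,r)$ for an open ball. For a closed set $A$ and $a\in A$, the Fréchet, limiting and Clarke normal cones are denoted by $\hat N(A,a)$, $N(A,a)$ and $N_c(A,a)$. The cone $\hat N(A,a)$ is closed and convex. The cone $N(A,a)$ consists of the weak limits of sequences $a_n^*\in\hat N(A,a_n)$ with $a_n\to a$ in $A$, and

$$N_c(A,a)=\overline{\operatorname{co}}\,N(A,a)\tag{4}$$

(see Mordukhovich & Shao, 1996). The Clarke subdifferential is denoted by $\partial_c$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Then $\omega(t)/t$ is nonincreasing. We always put

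$$\psi(t):=t\,\omega(t),$$

so that $\psi(ct)\le c^2\psi(t)$ for $c\ge1$. A closed set $A$ is *$\omega$-subsmooth* at $a\in A$ if there are $c,r>0$ such that

$$\langle u^*,x-u\rangle\le c\,\psi(\|x-u\|)\quad\text{for all }x,u\in A\cap B(a,r),\ u^*\in N_c(A,u)\cap B_X.\tag{5}$$

A closed multifunction is $\omega$-subsmooth at a point of its graph if the graph is. Prox-regularity is the case $\omega(t)=t$.

**Lemma 2.1.** *(a) (Edelstein, 1968) If $A\subset X$ is closed and nonempty, the points having a nearest point in $A$ are dense in $X$.*

*(b) (Kirszbraun, 1934; Valentine, 1945) A Lipschitz map from a subset of $Y$ into $X$ extends to $Y$ with the same Lipschitz constant.*

*(c) (Ekeland, 1974) Let $J$ be continuous and bounded below on a complete metric space. For every point $s$ and every $\eta>0$ there is a point $v$ that minimizes $J+\eta\,d(\cdot,v)$ and satisfies $J(v)+\eta\,d(v,s)\le J(s)$.*

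**Lemma 2.2.** *(a) (Clarke, 1983) For finitely many locally Lipschitz functions on a Banach space, the subdifferential of their sum is contained in the sum of their subdifferentials. The subdifferential of their maximum is contained in the convex hull of the subdifferentials of the active functions.*

*(b) (Clarke, 1983) If $a$ is a local minimizer of a locally Lipschitz function $\varphi$ on a closed set $A$, then $0\in\partial_c\varphi(a)+N_c(A,a)$. Also, $\partial_c d(\cdot,A)(a)\subset N_c(A,a)\cap B_X$ for every $a\in A$.*

*(c) Let $f:W\times X\to\mathbb R$ be continuous, with $f+\kappa\|\cdot\|^2$ convex. If $z=(w,x)$ and $n\in\partial_c f(w,\cdot)(x)$, then there is $m\in W$ such that*

$$f(z')\ge f(z)+\langle (m,n),z'-z\rangle-\kappa\|z'-z\|^2\quad\text{for all }z'\in W\times X.\tag{6}$$

Part (c) is the Hahn–Banach extension of a partial subgradient of the continuous convex function $f+\kappa\|\cdot-z\|^2$. Our last lemma is a primal test for (5).

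**Lemma 2.3.** *Let $A\subset X$ be closed, and suppose that*

$$d(u+\lambda(x-u),A)\le c\lambda\,\psi(\|x-u\|)\quad\text{for all }x,u\in A,\ \lambda\in(0,1).$$

*Then $A$ is $\omega$-subsmooth at each of its points.*

*Proof.* Let $x,u\in A$ and $u^*\in\hat N(A,u)$. Choose $u_\lambda\in A$ within distance $c\lambda\psi(\|x-u\|)+\lambda^2$ of $u+\lambda(x-u)$. Since $\langle u^*,u_\lambda-u\rangle\le o(\lambda)$, we get $\langle u^*,x-u\rangle\le c\|u^*\|\psi(\|x-u\|)$. Weakly convergent sequences are bounded. Hence each $u^*\in N(A,u)$ satisfies the same inequality with some finite constant in place of $c\|u^*\|$, and so is a Fréchet normal. By (4), $N_c(A,u)=\hat N(A,u)$, and (5) follows. □

## 3. Main Results

We first draw a dual condition from (2). It is the necessary condition in Proposition 3.1 of (Huang & Wei, 2015), restricted to proximal normals. We include the proof because we need the constant.

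**Proposition 3.1.** *Suppose that $M$ is calm at $(\bar y,\bar x)$ over $A$ uniformly on $P$ with constant $\tau$. Let $p\in P$, and let $u\ne x$ be a nearest point to $x$ in $M(p)\cap A$, with $(p,u)$ sufficiently close to $(\bar y,\bar x)$. Put $u^*:=(x-u)/\|x-u\|$. Then there are $y^*\in\tau B_Y$ and $a^*\in N_c(A,u)\cap\tau B_X$ such that*

$$(y^*,u^*-a^*)\in N_c(\operatorname{gph}(M),(p,u)).$$

*Proof.* For $(y,x')\in\operatorname{gph}(M)$ near $(p,u)$, estimate (2) gives

$$\|x-u\|\le\|x-x'\|+d(x',M(p)\cap A)\le\|x-x'\|+\tau\|y-p\|+\tau d(x',A).$$

Equality holds at $(p,u)$, so this point is a local minimizer of the right-hand side on $\operatorname{gph}(M)$. Apply Lemma 2.2(a) and (b). □

Next we show that a dual condition of this kind produces a retraction. Let $Z:=W\times X$, let $\Gamma\subset Z$ be closed, and put $\Gamma(w):=\{x:(w,x)\in\Gamma\}$. Fix $\bar z=(\bar w,\bar x)\in\Gamma$, a set $\Pi\subset W$, a modulus $\omega$, and numbers $\theta\in(0,1)$ and $r>0$. Write

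$$\Gamma_r:=\Gamma\cap B(\bar z,r),\qquad V:=\{(p,x)\in B(\bar z,r/4):p\in\Pi\},\qquad\eta:=\frac{1-\theta}{12}.$$

We assume the following for every $(p,x)\in V$.

**(H1)** $d(\bar x,\Gamma(p))\le\|p-\bar w\|$.

**(H2)** If $u\neq x$ is a nearest point to $x$ in $\Gamma(p)$, then there is $w^*\in\theta B_W$ such that $z=(p,u)$ and $z^*=(w^*,(x-u)/\|x-u\|)$ satisfy

$$\langle z^*,z'-z\rangle\le\psi(\|z'-z\|)\quad\text{for all }z'\in\Gamma_r.\tag{7}$$

These assumptions persist when $r$ decreases, so we also assume $\omega(2r)\le\eta/2$. For $(p,x)\in V$, (H1) gives $d(x,\Gamma(p))<r/2$. This distance can therefore be computed using only points $u$ with $(p,u)\in\Gamma_r$.

The first lemma replaces the distance to $\Gamma(p)$ by a weakly convex function.

**Lemma 3.1.** *Assume (H1) and (H2). Let $\rho>0$ and $\kappa:=4\omega(\rho)/\rho$. There is $f:Z\to\mathbb R$ such that*

*(a) $f$ is $(\theta+\eta)$-Lipschitz in $w$ and $(1+\eta)$-Lipschitz in $x$, and $f+\kappa\|\cdot\|^2$ is convex;*

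*(b) $f\le\psi(\rho)$ on $\Gamma_r$;*

*(c) $(1-\eta)\,d(x,\Gamma(p))\le f(p,x)\le(1+\eta)\,d(x,\Gamma(p))+\psi(\rho)$ for all $(p,x)\in V$.*

*Proof.* Define $h(\zeta):=\inf_{e\in Z}\{\eta\|e\|+\kappa\|\zeta-e\|^2\}$. This function is $\eta$-Lipschitz and satisfies $0\le h(\zeta)\le\eta\|\zeta\|$. The function $\kappa\|\cdot\|^2-h$ is a supremum of affine functions, hence convex.

Let $t=\|\zeta\|$. One of $\|e\|$ and $\|\zeta-e\|$ is at least $t/2$, so $h(\zeta)\ge\min\{\eta t/2,\ \omega(\rho)t^2/\rho\}$. For $\rho\le t\le2r$ this minimum is at least $\psi(t)$. Thus

$$\psi(\|\zeta\|)\le\psi(\rho)+h(\zeta)\quad\text{whenever }\|\zeta\|\le2r.\tag{8}$$

Let $\mathcal N$ be the set of pairs $(z,z^*)\in\Gamma_r\times(\theta B_W\times B_X)$ satisfying (7). It contains $(z,0)$ for every $z\in\Gamma_r$. Put

$$f(\zeta):=\sup_{(z,z^*)\in\mathcal N}\{\langle z^*,\zeta-z\rangle-h(\zeta-z)\}.$$

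Property (b) follows from (7) and (8). Each function in the supremum has the properties in (a), so $f$ is finite and has them too. The upper bound in (c) follows from (a) and (b).

The lower bound in (c) is clear when $x\in\Gamma(p)$. If $x$ has a nearest point $u\ne x$ in $\Gamma(p)$, the pair given by (H2) yields $f(p,x)\ge(1-\eta)\|x-u\|$. The general case follows from Lemma 2.1(a) and continuity. □

For $0<\delta\le r/4$, let

$$E:=\{(w,x)\in B(\bar z,\delta):\ w\in\Pi\ \text{ or }\ (w,x)\in\Gamma\}.$$

Given $\Lambda\ge1$ and $\sigma>0$, call $s:E\to X$ a *$(\Lambda,\sigma)$-map* if, for all $\xi=(w,x)$ and $\xi'$ in $E$,

$$\|s(\xi)-s(\xi')\|^2\le\Lambda\|\xi-\xi'\|^2,\qquad d(s(\xi),\Gamma(w))\le\sigma,\qquad s(\xi)=x\ \text{ if }\xi\in\Gamma .$$

The next lemma is the main step. It halves the error at a cost that is quadratic in $\omega$.

**Lemma 3.2.** *Assume (H1) and (H2). Let $s$ be a $(\Lambda,\sigma)$-map, and define $\rho$ by $\psi(\rho)=\eta\sigma/4$. Suppose that*

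$$768\,\omega(\rho)^2\le\eta^3\quad\text{and}\quad\|(w,s(w,x))-\bar z\|+\frac{2\sigma}{\eta}<\frac r4\ \text{ for all }(w,x)\in E.\tag{9}$$

*Then there is a $(\Lambda^+,\sigma/2)$-map $s^+$ with $\sup_E\|s^+-s\|\le2\sigma/\eta$, where*

$$\Lambda^+:=\Lambda\exp\big(128\,\omega(\rho)^2/\eta^2\big).$$

*Proof.* Take $f$ and $\kappa$ from Lemma 3.1. Then

$$\kappa\sigma=16\,\omega(\rho)^2/\eta\le\eta^2/48.\tag{10}$$

*Step 1: a variational problem on a finite set.* Let $\xi_i=(w_i,x_i)$, $i\in I$, be finitely many distinct points of $E$, and let $I_1:=\{i:\xi_i\notin\Gamma\}$. Consider the families $v=(v_i)_{i\in I}$ in $X$ with $v_i=x_i$ for $i\notin I_1$, equipped with the distance $\max_i\|v_i-v_i'\|$. Define

$$\ell(v):=\max\Big\{\Lambda,\ \max_{i\ne j}\frac{\|v_i-v_j\|^2}{\|\xi_i-\xi_j\|^2}\Big\},\qquad F(v):=\max_{i\in I}f(w_i,v_i),$$

$$J(v):=\frac{\eta}{4\kappa}\ln\frac{\ell(v)}{\Lambda}+\max\Big\{F(v),\frac\sigma4\Big\}.$$

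Both terms of $J$ are nonnegative. By Lemma 3.1(b) and (c), $J\le2\sigma$ at the family $(s(\xi_i))$. Lemma 2.1(c), applied at this family, gives $v$ with

$$\max_i\|v_i-s(\xi_i)\|\le\frac{2\sigma}\eta,\qquad F(v)\le2\sigma,\qquad\ell(v)\le\Lambda e^{8\kappa\sigma/\eta}=\Lambda^+ .\tag{11}$$

By (9), $(w_i,v_i)\in V$ for $i\in I_1$.

*Step 2: we show that $F(v)\le\sigma/4$.* Suppose not. Call $i$ *active* if $f(w_i,v_i)=F(v)$. Active indices belong to $I_1$, by Lemma 3.1(b). Call a pair $i\ne j$ *tight* if $\|v_i-v_j\|^2=\ell(v)\|\xi_i-\xi_j\|^2$.

The gradient of $\ln\|v_i-v_j\|^2$ in $v_i$ is $2(v_i-v_j)/\|v_i-v_j\|^2$. Hence the minimality of $v$ and Lemma 2.2(a) provide:

- numbers $\mu_i\ge0$ with sum $1$ and vectors $n_i\in\partial_cf(w_i,\cdot)(v_i)$, indexed by the active $i$;
- numbers $c_{ij}=c_{ji}\ge0$, which vanish unless the pair is tight.

With $a_i:=\sum_jc_{ij}(v_j-v_i)$ and $\varepsilon_i:=\|a_i-\mu_in_i\|$, they satisfy

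$$\sum_{i\text{ active}}\varepsilon_i\le\eta,\qquad\sum_{i,j}c_{ij}\|v_i-v_j\|^2\le\frac\eta\kappa .\tag{12}$$

Fix an active $i$, and choose $m_i$ so that (6) holds for $(m_i,n_i)$ at $(w_i,v_i)$. Lemma 3.1(a) gives $\|m_i\|\le\theta+\eta$ and $\|n_i\|\le1+\eta$.

To bound $\|n_i\|$ from below, put $d:=d(v_i,\Gamma(w_i))$. Lemma 3.1(c) and (11) give $0<d\le3\sigma$, so $\kappa d\le\eta$ by (10). On $\Gamma_r$ we have $f\le\eta\sigma/4\le\eta F(v)$. Applying (6) at points $(w_i,u)\in\Gamma_r$ with $\|u-v_i\|\to d$, we obtain

$$\|n_i\|\,d+\kappa d^2\ge(1-\eta)F(v)\ge(1-\eta)^2d.$$

Consequently

$$\|n_i\|\ge1-3\eta\ge\tfrac34,\qquad\|n_i\|-\theta-\eta\ge8\eta,\qquad\|n_i\|+\theta+\eta\le2.\tag{13}$$

Suppose that $(i,j)$ and $(i,k)$ are tight. Since $\|v_j-v_k\|^2\le\ell(v)\|\xi_j-\xi_k\|^2$, polarization gives

$$\langle v_j-v_i,v_k-v_i\rangle\ge\ell(v)\langle\xi_j-\xi_i,\xi_k-\xi_i\rangle.$$

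Multiply by $c_{ij}c_{ik}$ and sum over $j$ and $k$. As $\ell(v)\ge1$, this yields

$$\|a_i\|\ge\Big\|\sum_jc_{ij}(\xi_j-\xi_i)\Big\|\ge\Big\|\sum_jc_{ij}(w_j-w_i)\Big\|.\tag{14}$$

For a tight pair we have $\|w_j-w_i\|\le\|v_j-v_i\|$. Since $f(w_j,v_j)\le f(w_i,v_i)$, inequality (6) implies

$$\langle n_i,v_j-v_i\rangle\le-\langle m_i,w_j-w_i\rangle+2\kappa\|v_j-v_i\|^2 .$$

Summing with weights $c_{ij}$ and using (14), we get

$$\langle n_i,a_i\rangle\le(\theta+\eta)\|a_i\|+2\kappa\sum_jc_{ij}\|v_j-v_i\|^2 .$$

Now $\langle n_i,a_i\rangle\ge\mu_i\|n_i\|^2-\varepsilon_i\|n_i\|$ and $\|a_i\|\le\mu_i\|n_i\|+\varepsilon_i$. By (13),

$$6\eta\mu_i\le\mu_i\|n_i\|(\|n_i\|-\theta-\eta)\le2\varepsilon_i+2\kappa\sum_jc_{ij}\|v_j-v_i\|^2 .$$

Summing over the active indices and using (12) gives $6\eta\le4\eta$, a contradiction.

*Step 3: passage to $E$.* By Step 2, (10) and (11),

$$f(w_i,v_i)+\kappa\|v_i-s(\xi_i)\|^2\le\frac\sigma4+\frac{4\kappa\sigma^2}{\eta^2}\le\frac\sigma3 .$$

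The product over $\xi\in E$ of the balls $s(\xi)+(2\sigma/\eta)B_X$, each with its weak topology, is compact. On its elements $s^+$, impose the following conditions for all $\xi=(w,x)$ and $\xi'$ in $E$:

$$\|s^+(\xi)-s^+(\xi')\|^2\le\Lambda^+\|\xi-\xi'\|^2,\qquad s^+(\xi)=x\ \text{ if }\xi\in\Gamma,$$

$$f(w,s^+(\xi))+\kappa\|s^+(\xi)-s(\xi)\|^2\le\sigma/3 .$$

Each condition is closed and convex in at most two coordinates, so it defines a closed subset of the product. We have shown that any finitely many of them can be satisfied. Hence some $s^+$ satisfies them all. For $\xi\in E\setminus\Gamma$, (9) and Lemma 3.1(c) give $d(s^+(\xi),\Gamma(w))\le\sigma/(3(1-\eta))\le\sigma/2$. □

**Proposition 3.2.** *Assume (H1), (H2) and (3). For every $\varepsilon>0$ there are $\delta>0$ and $R:Z\to X$ such that*

$$\|R(\xi)-R(\xi')\|^2\le(1+\varepsilon)\|\xi-\xi'\|^2\quad\text{for all }\xi,\xi'\in Z$$

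*and, for all $(w,x)\in B(\bar z,\delta)$, one has $R(w,x)\in\Gamma(w)$ if $w\in\Pi$, and $R(w,x)=x$ if $(w,x)\in\Gamma$.*

*Proof.* Put $\sigma_n:=2^{1-n}\delta$ for $n\ge0$, and define $\rho_n$ by $\psi(\rho_n)=\eta\sigma_n/4$. Since $\psi(t)/t^2$ is nonincreasing, $\rho_{n+1}\le\rho_n/\sqrt2$. Therefore

$$\sum_{n\ge0}\omega(\rho_n)^2\le\sum_{n\ge0}\omega(2^{-n/2}\rho_0)^2\le3\int_0^{2\rho_0}\frac{\omega(t)^2}{t}\,dt.$$

As $\delta\to0$ we have $\rho_0\to0$. By (3), we can choose $\delta$ so small that

$$\delta\Big(1+\frac8\eta\Big)\le\frac r4,\qquad768\,\omega(\rho_0)^2\le\eta^3,\qquad\exp\Big(\frac{128}{\eta^2}\sum_{n\ge0}\omega(\rho_n)^2\Big)\le1+\varepsilon .$$

By (H1), $s_0(w,x):=x$ is a $(1,\sigma_0)$-map. Lemma 3.2 now produces $(\Lambda_n,\sigma_n)$-maps $s_n$ with $\Lambda_n\le1+\varepsilon$ and $\|s_{n+1}-s_n\|\le2\sigma_n/\eta$. Condition (9) holds at every step because $\sum_n2\sigma_n/\eta=8\delta/\eta$.

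The maps $s_n$ converge uniformly on $E$. Since $\Gamma$ is closed, their limit has the required properties on $E$. Extend it to $Z$ by Lemma 2.1(b). □

We can now characterize calmness over a constraint set. In the theorem, $y$ perturbs the multifunction and $b$ perturbs the constraint.

**Theorem 3.1.** *Let $X$ and $Y$ be Hilbert spaces, $M:Y\rightrightarrows X$ a closed multifunction, $A\subset X$ a closed set, $\bar y\in P\subset Y$ and $\bar x\in M(\bar y)\cap A$. Suppose that $M$ is $\omega$-subsmooth at $(\bar y,\bar x)$ and $A$ is $\omega$-subsmooth at $\bar x$, where $\omega$ satisfies (3). Then the following are equivalent.*

*(i) $M$ is calm at $(\bar y,\bar x)$ over $A$ uniformly on $P$.*

*(ii) There is a Lipschitz map $R:Y\times X\times X\to X$ such that, for all $(y,b,x)$ near $(\bar y,0,\bar x)$,*

$$\begin{aligned}&R(y,0,x)\in M(y)\cap A&&\text{if }y\in P,\\&R(y,b,x)=x&&\text{if }x\in M(y)\text{ and }x+b\in A.\end{aligned}\tag{15}$$

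*Moreover, suppose that (i) holds with constant $\tau$. Let $\varepsilon,\alpha,\beta>0$ with $\alpha^{-2}+\beta^{-2}<\tau^{-2}$. Then $R$ can be chosen so that*

$$\|R(y,b,x)-R(y',b',x')\|^2\le(1+\varepsilon)\big(\alpha^2\|y-y'\|^2+\beta^2\|b-b'\|^2+\|x-x'\|^2\big).\tag{16}$$

*Proof.* (ii)⇒(i). Take $(y,x)\in\operatorname{gph}(M)$ near $(\bar y,\bar x)$ and $p\in P$ near $\bar y$. Choose $b$ with $x+b\in A$ and $\|b\|$ arbitrarily close to $d(x,A)\le\|x-\bar x\|$. By (15),

$$d(x,M(p)\cap A)\le\|R(p,0,x)-R(y,b,x)\|\le\operatorname{Lip}(R)\,(\|y-p\|+\|b\|).\tag{17}$$

This gives (2).

(i)⇒(ii). Let $W:=Y\times X$ carry the Hilbert norm $(\alpha^2\|y\|^2+\beta^2\|b\|^2)^{1/2}$. Set

$$\Gamma:=\{(y,b,x):x\in M(y),\ x+b\in A\},\qquad\Pi:=P\times\{0\},$$

$$\bar w:=(\bar y,0),\qquad\theta:=\tau(\alpha^{-2}+\beta^{-2})^{1/2}<1 .$$

Then $\Gamma$ is closed and $\Gamma(p,0)=M(p)\cap A$. Taking $(y,x)=(\bar y,\bar x)$ in (2) and using $\tau<\alpha$, we obtain (H1) for small $r$.

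To verify (H2), let $u$ be a nearest point as there and put $z:=(p,0,u)$. This point lies in $\Gamma_r$. For small $r$, Proposition 3.1 supplies $u^*$, $y^*$ and $a^*$. For $z'=(y,b,x')\in\Gamma_r$, subsmoothness gives

$$\langle y^*,y-p\rangle+\langle u^*-a^*,x'-u\rangle\le c(1+2\tau)\,\psi(\|(y-p,x'-u)\|),$$

$$\langle a^*,x'+b-u\rangle\le c\tau\,\psi(\|x'+b-u\|).$$

Adding these inequalities, we get

$$\langle y^*,y-p\rangle+\langle a^*,b\rangle+\langle u^*,x'-u\rangle\le c'\psi(\|z'-z\|),$$

where $c'$ depends only on $c,\tau,\alpha,\beta$. The functional $(y,b)\mapsto\langle y^*,y\rangle+\langle a^*,b\rangle$ has norm at most $\theta$ on $W$. Thus (H2) holds for the modulus $c'\omega$, which also satisfies (3). Proposition 3.2 gives (15) and (16). □

**Remark 3.1.** (a) Take $\alpha$ close to $\tau$ and $\beta$ large. For each $(p_0,x_0)$ near $(\bar y,\bar x)$ with $x_0\in M(p_0)\cap A$, the map $p\mapsto R(p,0,x_0)$ is a local selection of $M(\cdot)\cap A$ on $P$ that takes the value $x_0$ at $p_0$. Its Lipschitz constant exceeds $\tau$ by as little as we wish. When $A=X$, the argument in (17) with $b=0$ shows that any Lipschitz constant of $R$ in $y$ is itself a constant for (2).

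(b) Take $P=\{\bar y\}$. Under the assumptions of the theorem, ordinary calmness (1) yields a $(1+\varepsilon)$-Lipschitz local retraction onto $M(\bar y)\cap A$. With $M\equiv X$, every set that is $\omega$-subsmooth for a modulus satisfying (3) has such a retraction, whether or not it is prox-regular.

(c) Condition (3) was used only to bound $\Lambda_n$. For an arbitrary modulus, the construction gives $\ln\Lambda_n=o(n)$ and $\|R-s_n\|\le4\sigma_n/\eta$ on $E$. Choosing $n$ with $\sigma_{n+1}<\|\xi-\xi'\|\le\sigma_n$ shows that $R$ is then Hölder continuous on $E$ with every exponent below $1$.

We turn to the necessity of (3).

**Proposition 3.3.** *Let $\omega$ be a modulus for which (3) fails. There is a closed multifunction $M:\ell_2\rightrightarrows\ell_2$ with nonempty compact convex values such that*

*(a) $M$ is Lipschitz on $\ell_2$ for the Hausdorff distance;*

*(b) $M$ is $\omega$-subsmooth at every point of its graph;*

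*(c) $M$ has no Lipschitz selection on any neighborhood of $0$.*

*Proof.* The letter $C$ denotes absolute constants.

*Step 1: the scales.* Put $r_k:=2^{-k}$ and $\omega_k:=\omega(r_k)$, so that $\sum_k\omega_k^2=\infty$. Let $\mathcal K:=\{k\ge1:\omega_k\ge\frac34\omega_{k-1}\}$. For $k\ge1$ outside $\mathcal K$ we have $\omega_k\le3(\omega_{k-1}-\omega_k)$. These terms are summable, so $\sum_{k\in\mathcal K}\omega_k^2=\infty$.

The sequence $\omega_k/r_k$ is nondecreasing, and $\omega_k/r_k\le3(\omega_k/r_k-\omega_{k-1}/r_{k-1})$ for $k\in\mathcal K$. Telescoping gives

$$\sum_{k\in\mathcal K,\ r_k\ge t}\frac{\omega_k}{r_k}\le\frac{3\omega(t)}t\qquad(t>0).\tag{18}$$

Choose successive finite sets $K_1,K_2,\dots\subset\mathcal K$ such that

$$\sum_{k\in K_j}\omega_k^2\ge j,\qquad\max_{k\in K_{j+1}}\omega_k\le\tfrac12\min_{k\in K_j}\omega_k,\tag{19}$$

and let $K$ be their union.

*Step 2: the constraints.* Fix $j$, and put

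$$h:=\min_{k\in K_j}r_k,\qquad n:=256\,h^{-2}\max_{k\in K_j}r_k^2,\qquad Q_j:=\{0,h\}^n .$$

We place $Q_j$ in the first $n$ coordinates of $\ell_2$. Its points have norm at most $16\max_{k\in K_j}r_k$, which tends to $0$ as $j\to\infty$. For $q\in Q_j$, $k\in K_j$ and $y\in\ell_2$, define

$$\Theta_q(y):=h^2\sum_{i=1}^n\sin^2\frac{\pi(y_i-q_i)}{2h},\qquad g_{k,q}(y):=\exp\big(-\Theta_q(y)/r_k^2\big).$$

We have $\partial_i\Theta_q(y)=\pm\frac{\pi h}2\sin(\pi y_i/h)$. Hence $S(y):=\|\nabla\Theta_q(y)\|$ does not depend on $q$. Also $S^2\le\pi^2\Theta_q$ and $\|\nabla^2\Theta_q\|\le\pi^2/2$. It follows that

$$r_k\|\nabla g_{k,q}(y)\|\le\gamma_k(y):=\frac{S(y)}{r_k}\exp\Big(-\frac{S(y)^2}{\pi^2r_k^2}\Big),\qquad\|\nabla^2g_{k,q}(y)\|\le\frac C{r_k^2}.\tag{20}$$

The $r_k$ are distinct powers of $2$, so $\sum_{k\in K_j}\gamma_k(y)\le C$ for all $j$ and $y$. Together with (19), this gives

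$$\sum_{k\in K,\ r_k<t}\omega_k\gamma_k(y)\le C\omega(t)\qquad(t>0,\ y\in\ell_2).\tag{21}$$

For $T\subset\{1,\dots,n\}$, let $\chi_T(q):=\prod_{i\in T}(-1)^{q_i/h}$. These are the Walsh functions on $Q_j$. Put

$$p_k:=\tfrac12\big(1-e^{-h^2/r_k^2}\big),\qquad\nu_k(T):=p_k^{|T|}(1-p_k)^{n-|T|},\qquad\Phi_k(q):=\big(\sqrt{\nu_k(T)}\,\chi_T(q)\big)_T .$$

Then $\Phi_k(q)$ is a unit vector of the Euclidean space $H_k:=\mathbb R^{2^n}$, and

$$\langle\Phi_k(q),\Phi_k(q')\rangle=e^{-\|q-q'\|^2/r_k^2},\qquad p_k\ge\frac{h^2}{4r_k^2},\qquad np_k\ge64.\tag{22}$$

Define

$$M_k(y):=\{s\in B_{H_k}:\ \langle s,\Phi_k(q)\rangle\ge g_{k,q}(y)-\tfrac12\ \text{ for all }q\in Q_j\}.$$

Given $y$, let $q'$ be a random point of $Q_j$ with independent coordinates, where $q_i'=h$ with probability $\sin^2(\pi y_i/(2h))$. Then $\mathbb E\|q-q'\|^2=\Theta_q(y)$. By (22) and Jensen's inequality, the vector $\hat s:=\mathbb E\,\Phi_k(q')\in B_{H_k}$ satisfies $\langle\hat s,\Phi_k(q)\rangle\ge g_{k,q}(y)$ for all $q$.

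Thus $M_k(y)\neq\emptyset$. If $s\in B_{H_k}$ violates each inequality defining $M_k(y)$ by at most $e\ge0$, then $(s+2e\hat s)/(1+2e)\in M_k(y)$. Hence

$$d(s,M_k(y))\le4e.\tag{23}$$

Identify the Hilbert sum $\bigoplus_{k\in K}H_k$ with $\ell_2$, and let

$$M(y):=\{(\omega_kr_ks_k)_{k\in K}:\ s_k\in M_k(y)\text{ for all }k\in K\}.$$

The graph of $M$ is closed. Its values are nonempty and convex, and they are compact because $\sum_k\omega_kr_k<\infty$.

*Step 3: proof of (a) and (b).* Let $z=(y,x)$ and $z'=(y',x')$ belong to $\operatorname{gph}(M)$. Put $t:=\|y'-y\|$ and $(y_\lambda,x_\lambda):=z+\lambda(z'-z)$. By (23), (20), and (21) used at scale $1$,

$$d(x',M(y))\le4\sum_{k\in K}\omega_kr_k\max_q|g_{k,q}(y)-g_{k,q}(y')|\le4t\int_0^1\sum_{k\in K}\omega_k\gamma_k(y_\mu)\,d\mu\le C\omega(1)\,t .$$

This proves (a).

For $\lambda\in(0,1)$, the $k$th component of $x_\lambda$ divided by $\omega_kr_k$ lies in $B_{H_k}$. It violates the inequalities defining $M_k(y_\lambda)$ by at most

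$$e_k:=\max_q|g_{k,q}(y_\lambda)-(1-\lambda)g_{k,q}(y)-\lambda g_{k,q}(y')| .$$

From (20) and $0\le g_{k,q}\le1$ we obtain two bounds:

$$e_k\le\frac{C\lambda t^2}{r_k^2}\qquad\text{and}\qquad e_k\le\lambda+\frac t{r_k}\int_0^\lambda\gamma_k(y_\mu)\,d\mu .$$

If $t=0$, all $e_k$ vanish. Otherwise use the first bound when $r_k\ge t$ and the second when $r_k<t$. Then (18), (21), (23) and $\sum_{r_k<t}\omega_kr_k\le2\psi(t)$ give

$$d(x_\lambda,M(y_\lambda))\le4\sum_{k\in K}\omega_kr_ke_k\le C\lambda\,\psi(t)\le C\lambda\,\psi(\|z'-z\|).$$

Now (b) follows from Lemma 2.3.

*Step 4: proof of (c).* Suppose that $y\mapsto(\omega_kr_ks_k(y))_{k\in K}$ is an $L$-Lipschitz selection on a neighborhood of $0$. This neighborhood contains $Q_j$ for all large $j$. Fix such a $j$ and let $k\in K_j$.

On $Q_j$, with the uniform probability, write $s_k=\sum_T\hat s_k(T)\chi_T$. Parseval's identity gives $\sum_T\|\hat s_k(T)\|^2\le1$. Since $g_{k,q}(q)=1$, we have $\langle s_k(q),\Phi_k(q)\rangle\ge\frac12$ for every $q\in Q_j$. Averaging over $q$ yields

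$$\tfrac12\le\sum_T\sqrt{\nu_k(T)}\,\|\hat s_k(T)\| .$$

By Chebyshev's inequality and (22), the sets $T$ with $|T|<np_k/2$ have total $\nu_k$-mass at most $4/(np_k)\le1/16$. By the Cauchy–Schwarz inequality they contribute at most $1/4$ to this sum. Applying the same inequality to the remaining sets, we get

$$\sum_{|T|\ge np_k/2}\|\hat s_k(T)\|^2\ge\frac1{16}.$$

The average of $\|s_k(q)-s_k(q')\|^2$ over the edges $\{q,q'\}$ of $Q_j$ therefore equals

$$\frac4n\sum_T|T|\,\|\hat s_k(T)\|^2\ge\frac{p_k}8\ge\frac{h^2}{32r_k^2}.$$

Every edge has length $h$. Multiplying by $\omega_k^2r_k^2$ and summing over $k\in K_j$, we obtain

$$L^2\ge\frac1{32}\sum_{k\in K_j}\omega_k^2\ge\frac j{32}.$$

This is impossible for large $j$. □

Combining the two parts gives the exact threshold.

**Theorem 3.2.** *For a modulus $\omega$, the following are equivalent.*

*(i) $\int_0^1\omega(t)^2\,dt/t<\infty$.*

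*(ii) Whenever $X$ and $Y$ are Hilbert spaces, $M$ and $A$ are $\omega$-subsmooth at $(\bar y,\bar x)$ and $\bar x$, and $M$ is calm at $(\bar y,\bar x)$ over $A$ uniformly on a set $P\ni\bar y$, there is a Lipschitz map satisfying (15) near $(\bar y,0,\bar x)$.*

*(iii) Whenever the hypotheses in (ii) hold, $M(\cdot)\cap A$ has a Lipschitz selection on $P\cap B(\bar y,\delta)$ for some $\delta>0$.*

*(iv) Every Lipschitz multifunction $M:\ell_2\rightrightarrows\ell_2$ with nonempty compact convex values that is $\omega$-subsmooth at every point of its graph has a Lipschitz selection near $0$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii). For (ii)⇒(iii), take the selection $R(\cdot,0,\bar x)$. A multifunction as in (iv) satisfies (2) with $A=P=\ell_2$, $\bar y=0$ and any $\bar x\in M(0)$, so (iii)⇒(iv). Proposition 3.3 gives (iv)⇒(i). □

**Remark 3.2.** If $\omega(t)=|\ln t|^{-\gamma}$ near $0$, with $\gamma>0$, these statements hold exactly when $\gamma>1/2$. In the counterexample, all the nonconvexity can be moved into the constraint set. It suffices to consider the multifunction $y\mapsto\{y\}\times\ell_2$, whose graph is a linear subspace, over the set $A=\operatorname{gph}(M)$.

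Finally, we apply Theorem 3.1 to the constraint system studied in (Huang & Wei, 2015):

$$G(y):=\{x\in A:\ g(x)+y\in D\},$$

where $g:X\to Y$, and $A\subset X$ and $D\subset Y$ are closed.

**Proposition 3.4.** *Let $\bar x\in G(\bar y)$ and $\bar y\in P\subset Y$, and let $\omega$ satisfy (3). Suppose that $A$ and $D$ are $\omega$-subsmooth at $\bar x$ and $g(\bar x)+\bar y$. Suppose also that $g$ is differentiable near $\bar x$ with $\|\nabla g(x)-\nabla g(x')\|\le c\,\omega(\|x-x'\|)$, and that*

$$d(x,G(p))\le\tau\big(d(g(x)+p,D)+d(x,A)\big)\tag{24}$$

*for all $x$ near $\bar x$ and $p\in P$ near $\bar y$. Then for every $\varepsilon>0$ there are $\delta>0$ and a map $R_0$ on $(P\cap B(\bar y,\delta))\times B(\bar x,\delta)$ such that $R_0(p,x)\in G(p)$,*

$$\|R_0(p,x)-R_0(p',x')\|\le(\tau+\varepsilon)\|p-p'\|+(1+\varepsilon)\|x-x'\|,$$

*and*

$$\|R_0(p,x)-x\|\le(\tau+\varepsilon)\,d(g(x)+p,D)\quad\text{whenever }x\in A.$$

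*Proof.* The statement is local, so we may restrict $x$ to a closed ball around $\bar x$ on which $g$ is continuous. Put $M(y):=\{x:g(x)+y\in D\}$. The map $(y,x)\mapsto(g(x)+y,x)$ is a local $C^1$ diffeomorphism carrying $\operatorname{gph}(M)$ to $D\times X$. Hence, near $(\bar y,\bar x)$,

$$N_c(\operatorname{gph}(M),(y,x))=\{(y^*,\nabla g(x)^*y^*):\ y^*\in N_c(D,g(x)+y)\}.$$

For such a normal with $\|y^*\|\le1$, and for nearby $(y',x')\in\operatorname{gph}(M)$,

$$\langle y^*,y'-y+\nabla g(x)(x'-x)\rangle\le\langle y^*,g(x')+y'-g(x)-y\rangle+c\,\psi(\|x'-x\|).$$

Together with (5) for $D$, this shows that $M$ is $\omega$-subsmooth at $(\bar y,\bar x)$. Since $d(g(x)+p,D)\le\|y-p\|$ for $x\in M(y)$, estimate (24) implies (2).

Apply Theorem 3.1 with $\alpha$ close to $\tau$ and a sufficiently small error in (16), and put $R_0(p,x):=R(p,0,x)$. The first two assertions follow from (15) and (16). If $x\in A$, choose $y$ with $g(x)+y\in D$ and $\|y-p\|$ arbitrarily close to $d(g(x)+p,D)$. For small $\delta$ we have $R(y,0,x)=x$, and (16) gives the last assertion. □

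## 4. Conclusions

For data in Hilbert spaces whose modulus of subsmoothness satisfies the square Dini condition, uniform calmness over a constraint set is equivalent to the existence of a Lipschitz map that restores feasibility. The calmness constant bounds the dependence of this map on the parameter, up to an arbitrarily small error. For every other concave modulus, Lipschitz selections can fail to exist even under the Aubin property, although Hölder selections of every exponent below $1$ remain. We have not determined whether the square Dini condition can be weakened when the parameter is held fixed.
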